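# Resonance between the Critic and the Rollouts in Classification-based Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct policy iteration with a critic (DPI-Critic) truncates returns twice: in the backups that train the critic, and in the rollouts that the critic completes. We ask how these two horizons should be chosen together. For every distribution of backup lengths and every mixture of rollout horizons of at least three steps, we determine the worst-case loss caused by a least-squares temporal-difference (LSTD) critic, up to factors that depend only on the concentrability constants and the number of actions. The answer depends on divisibility. With a fixed rollout horizon, a two-step critic is worse than a one-step critic by a factor of order $(1-\gamma)^{-1/2}$, although its accuracy guarantee is better. An $m$-step critic avoids this amplification if and only if the rollout horizon is equidistributed modulo $m$. We also prove a finite-sample bound governed by the same quantity.

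## 1. Introduction

Classification-based policy iteration improves a policy by estimating its action-values with rollouts and training a classifier to select the best action (Lagoudakis & Parr, 2003; Lazaric et al., 2010). Since long rollouts are expensive, Gabillon et al. (2011) stop them after $H$ steps and let an LSTD critic predict the remaining return. Their algorithm, DPI-Critic, contains a second horizon, which they set to one: the length $m$ of the backups on which the critic is trained.

Existing theory treats the two horizons separately. If the features approximate the value function within $\epsilon$, the error of $m$-step LSTD is at most $\epsilon/\sqrt{1-\gamma^{2m}}$. Bounds of this type go back to Tsitsiklis & Van Roy (1997), and were refined by Tagorti & Scherrer (2015), Mou et al. (2020) and Duan & Wainwright (2022). The rollout then multiplies this error by $\gamma^H$, and policy iteration multiplies it by $(1-\gamma)^{-2}$ (Gabillon et al., 2011; see also Lazaric et al., 2012; Scherrer et al., 2015). The product decreases in both $m$ and $H$, which suggests that longer backups can only reduce the bias.

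In this paper, we show that the two horizons interact and that this suggestion is false.

**1)** We identify an explicit quantity $\Gamma$, the maximum on the unit circle of a ratio built from the two horizon distributions. The worst-case asymptotic loss is of order $\Gamma\epsilon/(1-\gamma)^2$, and the worst-case loss of a fixed point is of order $\Gamma\epsilon/(1-\gamma)$ (Theorems 1 and 2).

**2)** We give a finite-sample bound in which $\Gamma$ also multiplies the estimation error of the critic (Theorem 3).

**3)** We characterize the pairs of distributions for which $\Gamma$ stays bounded as $\gamma\to1$ (Theorem 4). For an $m$-step critic and rollouts averaged over the horizons $H,\dots,H+L-1$,

$$\Gamma\asymp\frac{\gamma^H}{L\sqrt{1-\gamma^m}+m\,\mathbb I\{m\text{ divides }L\}}.$$

Several ingredients come from earlier work. Munos (2003) propagated Bellman residuals through policy iteration. Ollivier (2018) and Liu & Olshevsky (2021) analyzed TD through a Dirichlet form, and Ollivier used it to control the bias of policy gradients. Averaging $L$ Bellman iterates is known to reduce the residual at rate $1/L$ (see e.g., Lee & Ryu, 2023). Geometric mixtures of horizons underlie generalized advantage estimation (Schulman et al., 2016) and the improved bounds of Efroni et al. (2018), while Daley et al. (2024) study the variance of general mixtures. Gözel (2026) computes actor-critic fixed points as a function of the bootstrap horizon in a particular model.

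The factor $(1-\gamma)^{-2}$ is known to be tight for adversarial errors (Bertsekas & Tsitsiklis, 1996; Scherrer & Lesner, 2012), and a cycle of length two attains it for fitted Q-iteration (arXiv:2612.22753). Our lower bound uses this kind of amplification, with errors produced by the prescribed critic itself. To our knowledge, the joint characterization and the divisibility condition are new.

## 2. Preliminaries

We consider a Markov decision process (MDP) with state space $\mathcal X$, finite action set $\mathcal A$, rewards bounded by $R_{\max}$, and discount factor $\gamma\in(0,1)$. We set $q=R_{\max}/(1-\gamma)$. Policies are deterministic. We write $P^a$ and $P^\pi$ for the transition kernels of an action and a policy, $V^\pi$ and $Q^\pi$ for the value functions of $\pi$, and $\mathcal T^\pi$ and $\mathcal T$ for the Bellman operator of $\pi$ and the optimal Bellman operator. We fix an optimal policy $\pi^*$, with kernel $P^*$ and value $V^*$.

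The *loss* of $\pi$ is $\|V^*-V^\pi\|_{1,\eta}$, where $\eta$ is a given state distribution. For a distribution $\sigma$, we denote the inner product and norm of $L^2(\sigma)$ by $\langle\cdot,\cdot\rangle_\sigma$ and $\|\cdot\|_\sigma$, and the integral of $f$ by $\sigma f$.

The classifier searches a policy space $\Pi$, in which each policy $\pi$ has a stationary distribution $\sigma_\pi$. The critic uses a $d$-dimensional linear space $\mathcal F$ of bounded functions, whose approximation error is

$$\epsilon_{\mathcal F}=\sup_{\pi\in\Pi}\ \inf_{f\in\mathcal F}\|V^\pi-f\|_{\sigma_\pi}.$$

## 3. DPI-Critic with Two Horizons

A *backup law* $\lambda$ is a probability distribution on $\{1,2,\dots\}$. A *truncation law* $w$ is such a distribution with finite support, and $H$ denotes the smallest point of its support. We write

$$\lambda(z)=\sum_t\lambda_tz^t,\qquad w(z)=\sum_tw_tz^t,\qquad\beta=\lambda(\gamma)<1.$$

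Given a state distribution $\rho$, iteration $k$ of the algorithm has three steps.

**Critic.** Draw $n$ independent segments. Each starts at $X_0\sim\sigma_{\pi_k}$, follows $\pi_k$ for an independent number of steps $\tau\sim\lambda$, and collects the discounted reward $R$. Find $\widehat V_k\in\mathcal F$ such that

$$\sum_{i=1}^nf(X_0^i)\Big[R^i+\gamma^{\tau_i}\widehat V_k(X^i_{\tau_i})-\widehat V_k(X_0^i)\Big]=0\qquad\forall f\in\mathcal F.\tag{1}$$

**Rollouts.** Draw $x_1,\dots,x_N$ independently from $\rho$. For each $x_i$ and each action $a$, take $a$ at $x_i$ and then follow $\pi_k$, observing rewards $r_s$ and states $X_t$. Set

$$\widehat Q_k(x_i,a)=\sum_tw_t\Big[\sum_{s<t}\gamma^sr_s+\gamma^t\widehat V_k(X_t)\Big].$$

**Classifier.** Let $\pi_{k+1}$ maximize $\sum_i\widehat Q_k(x_i,\pi(x_i))$ over $\pi\in\Pi$.

The horizons of Gabillon et al. (2011) are the point masses $\lambda=\delta_1$ and $w=\delta_H$. The law $\lambda=\delta_m$ gives $m$-step LSTD. We do not clip the critic.

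Let $W_k=\sum_tw_t(\mathcal T^{\pi_k})^{t-1}\widehat V_k$. Given the critic, the mean of $\widehat Q_k(x,a)$ is

$$\bar Q_k(x,a)=r(x,a)+\gamma P^aW_k(x)=Q^{\pi_k}(x,a)+\sum_tw_t\gamma^t\,\mathbf E\big[(\widehat V_k-V^{\pi_k})(X_t)\big].\tag{2}$$

The expected error of a candidate policy $\pi$ in the classification problem is therefore $\mathcal L_k(\pi)=\rho(\mathcal TW_k-\mathcal T^\pi W_k)$.

Fix a policy $\pi$, drop it from the notation, and let $A=I-\lambda(\gamma P)$. Since $\mathbf E[R\mid X_0]=AV(X_0)$, the population version of Eq. 1 defines $\bar V\in\mathcal F$ by

$$\langle f,A(V-\bar V)\rangle_\sigma=0\qquad\forall f\in\mathcal F.\tag{3}$$

In the *exact algorithm*, $\Pi$ contains all policies, the critic is $\bar V$, and $\pi_{k+1}$ is greedy w.r.t. $\bar Q_k$. Its only source of error is the space $\mathcal F$. A *fixed point* is a policy that one iteration leaves unchanged.

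## 4. Theoretical Analysis

We use Assumptions 2 and 5 of Gabillon et al. (2011), the latter with a uniform constant.

**Assumption 1.** *For all $\pi\in\Pi$ and $a\in\mathcal A$, we have $\rho P^a(P^\pi)^{H-1}\le C\sigma_\pi$.*

**Assumption 2.** *For all $\pi\in\Pi$ and $s,t\ge0$, we have $\eta(P^*)^s(P^\pi)^t\le C_\eta\,\rho$.*

Our results are stated in terms of

$$\Gamma=\Gamma(\lambda,w)=\max_{z\in\mathbb C,\ |z|=1}\ \frac{|1-\gamma z|\,|w(\gamma z)|}{\sqrt{1-\operatorname{Re}\lambda(\gamma z)}}.\tag{4}$$

We measure the error of the critic with the quadratic form $\mathcal E(f)=\langle f,Af\rangle_\sigma$. Because $P$ is non-expansive in $L^2(\sigma)$, we have $\mathcal E(f)\ge(1-\beta)\|f\|_\sigma^2$. Thus $\sqrt{\mathcal E}$ is a norm on $L^2(\sigma)$, and Eq. 3 has a solution, unique up to $\sigma$-null sets.

**Lemma 1.** *Let $(X_t)$ be the stationary chain of $\pi$, and let $\tau\sim\lambda$ be independent of it. For every bounded $f$ and every real polynomial $B$,*

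$$\|Af\|_\sigma^2\le\mathbf E\big[(f(X_0)-\gamma^\tau f(X_\tau))^2\big]\le2\mathcal E(f),\tag{5}$$

$$\|B(P)f\|_\sigma^2\le\mathcal E(f)\,\max_{|z|=1}\frac{|B(z)|^2}{1-\operatorname{Re}\lambda(\gamma z)}.\tag{6}$$

*Moreover, $\mathcal E(V-\bar V)\le2\epsilon_{\mathcal F}^2$.*

*Proof.* The first inequality in Eq. 5 is Jensen's inequality given $X_0$. By stationarity, the middle term equals $(1+\mathbf E\gamma^{2\tau})\|f\|_\sigma^2-2\langle f,\lambda(\gamma P)f\rangle_\sigma$, which is at most $2\mathcal E(f)$.

By Herglotz's theorem, there is a finite positive measure $\mu$ on the unit circle with $\mathbf E[f(X_s)f(X_t)]=\int z^{t-s}d\mu$. Writing $B(z)=\sum_tB_tz^t$ and using Jensen's inequality again, we have

$$\|B(P)f\|_\sigma^2\le\mathbf E\Big[\Big(\sum_tB_tf(X_t)\Big)^2\Big]=\int|B|^2d\mu,\qquad\mathcal E(f)=\int\big(1-\operatorname{Re}\lambda(\gamma z)\big)d\mu.$$

Eq. 6 follows. Finally, let $\xi=V-\bar V$. For any $f\in\mathcal F$, Eqs. 3 and 5 give

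$$\mathcal E(\xi)=\langle V-f,A\xi\rangle_\sigma\le\|V-f\|_\sigma\sqrt{2\mathcal E(\xi)}.\qquad\square$$

The next lemma passes from $\mathcal E$ directly to the loss. We write $\mathcal E_k$ for the form associated with $\pi_k$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $\pi_0,\dots,\pi_K\in\Pi$ and the bounded functions $\widehat V_k$ be arbitrary, and set*

$$\Delta_k=2\Gamma\sqrt{|\mathcal A|\,C\,\mathcal E_k(V^{\pi_k}-\widehat V_k)}+\mathcal L_k(\pi_{k+1}).$$

*Then*

$$\|V^*-V^{\pi_K}\|_{1,\eta}\le\frac{C_\eta}{(1-\gamma)^2}\max_{k<K}\Delta_k+2q\gamma^K.$$

*If $\pi_{k+1}=\pi_k$, the loss of $\pi_k$ is at most $C_\eta\Delta_k/(1-\gamma)$.*

We prove Lemma 2 in Section 7.1. Combining the two lemmas gives the upper half of our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $C'=C_\eta\sqrt{8|\mathcal A|C}$. The exact algorithm satisfies*

$$\limsup_{K\to\infty}\|V^*-V^{\pi_K}\|_{1,\eta}\le C'\,\frac{\Gamma\epsilon_{\mathcal F}}{(1-\gamma)^2},$$

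*and each of its fixed points has loss at most $C'\,\Gamma\epsilon_{\mathcal F}/(1-\gamma)$.*

Both bounds are attained, up to constants, for each pair of laws separately.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\epsilon>0$, a backup law $\lambda$, and a truncation law $w$ with $H\ge3$. For each of the following statements, there is a problem on which it holds.*

*(i) From some initial policy, every iterate of the exact algorithm has loss at least $\dfrac{\Gamma\epsilon}{8(1-\gamma)^2}$.*

*(ii) The exact algorithm has a fixed point with loss at least $\dfrac{\Gamma\epsilon}{8(1-\gamma)}$.*

*In both problems, $|\mathcal A|=3$, $d\le4$, $\epsilon_{\mathcal F}\le\epsilon$, and the rewards are bounded by $\epsilon\max\{4,\Gamma/(1-\gamma)\}$. Every policy induces a uniformly ergodic chain, and Assumptions 1 and 2 hold for all policies with $C=C_\eta=8$.*

We prove Theorem 2 in Section 7.2.

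**Remark 1.** The denominator in Eq. 4 is small at frequencies where the backups barely detect an error. To an $m$-step backup, an error that oscillates with period $m$ looks like a constant. The numerator measures how much such an error changes a rollout estimate when the trajectory is delayed by one step. A one-step critic is blind only near $z=1$, where a delay has almost no effect. A two-step critic is also blind near $z=-1$, where a delay reverses the sign of the error. We call this situation *resonance*.

We now return to finite samples. The letter $c$ denotes universal constants.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $\|f\|_\infty^2\le D\|f\|_{\sigma_\pi}^2$ for all $f\in\mathcal F$ and $\pi\in\Pi$, and that for each action $a$ the sets $\{x:\pi(x)=a\}$, $\pi\in\Pi$, have VC-dimension at most $h$. Let $\delta\in(0,1)$, $\Lambda=\log(6K|\mathcal A|/\delta)$, and $n\ge c\,dD\Lambda/(1-\beta)$. Then, with probability at least $1-\delta$,*

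$$\|V^*-V^{\pi_K}\|_{1,\eta}\le\frac{C'\,\Gamma\,(\epsilon_{\mathcal F}+\epsilon_1)+C_\eta\big(\max_{k<K}\inf_{\pi\in\Pi}\mathcal L_k(\pi)+\epsilon_2\big)}{(1-\gamma)^2}+2q\gamma^K,$$

*where*

$$\epsilon_1=cq\sqrt{\frac{D\Lambda}{n}},\qquad\epsilon_2=c|\mathcal A|q\Bigg(\sqrt{\frac{C(h+\Lambda)}N}+\frac{\sqrt D\,\Lambda}N\Bigg).$$

We prove Theorem 3 in Section 7.3. If the features are bounded by one and their Gram matrices have eigenvalues at least $\omega$, one may take $D=d/\omega$.

**Remark 2.** For $\lambda=\delta_1$ and $w=\delta_H$, we have $\Gamma=\gamma^H\sqrt{1+\gamma}$. The corresponding factors in Gabillon et al. (2011) are $\gamma^H/\sqrt{1-\gamma^2}$ for the approximation error and $\gamma^H/(1-\gamma)$ for the estimation error. The comparison comes with two caveats. First, our critic uses independent segments, whereas theirs uses one mixing trajectory. Second, as in Scherrer et al. (2015), we measure the quality of $\Pi$ against $\bar Q_k$ rather than $Q^{\pi_k}$. Neither difference affects the exact algorithm.

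## 5. Choosing the Two Horizons

Theorems 1 and 2 reduce the worst-case comparison of horizons to the computation of $\Gamma$. We say that $w$ is *equidistributed modulo $m$* if it gives mass $1/m$ to each residue class.

**Theorem 4.**

*(i) Fix $\lambda$ and $w$, and let $m$ be the greatest common divisor of the support of $\lambda$. If $w$ is equidistributed modulo $m$, then $\sup_{\gamma<1}\Gamma<\infty$. Otherwise, $\Gamma=\Theta\big((1-\lambda(\gamma))^{-1/2}\big)$ as $\gamma\to1$.*

*(ii) If $\lambda=\delta_m$ and $w$ is uniform on $\{H,\dots,H+L-1\}$, then*

$$\frac13\le\frac{\Gamma}{\gamma^H}\Big(L\sqrt{1-\gamma^m}+m\,\mathbb I\{m\text{ divides }L\}\Big)\le4.$$

*(iii) Let $\tau\sim\lambda$ have finite support and mean $\bar m$. The law $w_{H+t}=\mathbf P(\tau>t)/\bar m$, $t\ge0$, gives $\Gamma\le\sqrt2\,\gamma^H/\bar m$. Conversely, for every $\lambda$, every $w$ supported in $\{H,\dots,H+L-1\}$ has $\Gamma\ge\gamma^{H+L}/(\sqrt2L)$.*

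*Proof.* We write $y=\gamma z$ and repeatedly use $|1-u|^2\le2(1-\operatorname{Re}u)$ for $|u|\le1$.

**(i)** By Fourier inversion, $w$ is equidistributed modulo $m$ exactly when $w(z)=0$ at all $m$-th roots of unity $z\ne1$. Suppose that $w(z)\ne0$ at such a root. There $\lambda(\gamma z)=\lambda(\gamma)$, and the numerator in Eq. 4 tends to $|1-z||w(z)|>0$. Since $\Gamma\le2/\sqrt{1-\lambda(\gamma)}$ always holds, the stated order follows.

Now suppose that $w$ is equidistributed, so that $1-y^m$ divides $(1-y)w(y)$. Choose finitely many points $t_j$ in the support of $\lambda$ with greatest common divisor $m$. The polynomials $1-y^{t_j}$ have greatest common divisor $1-y^m$. By Bézout's identity, there are polynomials $p_j$, independent of $\gamma$, such that

$$(1-y)w(y)=\sum_jp_j(y)(1-y^{t_j}).$$

On the unit disc, the $p_j$ are bounded and $|1-y^{t_j}|^2\le2(1-\operatorname{Re}\lambda(y))/\lambda_{t_j}$. Hence $\Gamma$ is bounded.

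**(ii)** In this case,

$$\frac\Gamma{\gamma^H}=\max_{|y|=\gamma}\frac{|1-y^L|}{L\sqrt{1-\operatorname{Re}y^m}}\le\frac2{L\sqrt{1-\gamma^m}}.\tag{7}$$

If $m$ does not divide $L$, then $\{z^L:z^m=1\}$ is a nontrivial group of roots of unity, and so contains a point with negative real part. At the corresponding $z$, the ratio is at least $1/(L\sqrt{1-\gamma^m})$.

If $m$ divides $L$, then $|1-y^L|\le(L/m)|1-y^m|$, so $\Gamma/\gamma^H\le\sqrt2/m$. Together with Eq. 7, this gives the upper bound. At $z=e^{i\pi/L}$, the ratio is at least $\big(L^2(1-\gamma^m)+5m^2\big)^{-1/2}$, which gives the lower bound.

**(iii)** The proposed law satisfies $(1-y)w(y)=y^H(1-\lambda(y))/\bar m$, which proves the first claim. For the second, $p(y)=y^{-H}(1-y)w(y)$ is a polynomial of degree at most $L$ with $p'(1)=-1$. Bernstein's inequality for polynomials, followed by the maximum principle for $p(y)/y^L$ on $|y|\ge\gamma$, gives

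$$1\le L\max_{|y|=1}|p(y)|\le L\gamma^{-L}\max_{|y|=\gamma}|p(y)|.$$

The denominator in Eq. 4 is at most $\sqrt2$, and the claim follows. $\square$

The maximum in Eq. 7 equals $\sqrt{1+\gamma^L}/L$ when $m=L$. It equals $(1+\gamma^L)/(L\sqrt{1-\gamma^m})$ when $m$ is even and $L$ is odd. Table 1 compares these values with $\Gamma_0=2w(\gamma)/\sqrt{1-\beta}$. This is obtained by bounding the numerator and denominator of Eq. 4 separately, and is within a universal constant of the factor given by the earlier analyses.

| $(m,L)$ | (1,1) | (2,1) | (2,2) | (10,1) | (10,5) | (10,10) | (10,15) |
|---|---|---|---|---|---|---|---|
| $\Gamma_0/\gamma^H$ | 20.0 | 14.2 | 14.1 | 6.47 | 6.34 | 6.18 | 6.03 |
| $\Gamma/\gamma^H$ | 1.41 | 14.1 | 0.70 | 6.44 | 1.26 | 0.14 | 0.40 |

*Table 1. An $m$-step critic with rollouts averaged over $L$ consecutive horizons, for $\gamma=0.99$.*

**Remark 3.** The gap between the one-step and two-step critics appears on a single problem. Take the problem of Theorem 2(i) for $\lambda=\delta_2$ and $w=\delta_H$, on which the two-step critic loses $\Omega(\gamma^H\epsilon/(1-\gamma)^{5/2})$. Neither the assumptions nor $\epsilon_{\mathcal F}$ involve $\lambda$. By Theorem 1, the one-step critic, with the same features and rollouts, has asymptotic loss $O(\gamma^H\epsilon/(1-\gamma)^2)$ from every initial policy. Theorem 2(ii) gives the same ratio for fixed points, so the gap does not depend on policy oscillation.

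**Remark 4.** Resonance is cheap to remove. Given an $m$-step critic, extend each rollout by $m-1$ steps and average the estimates obtained at its last $m$ states. For $2\le m\le1/(1-\gamma)$, this reduces $\Gamma$ by a factor of order $\sqrt{m/(1-\gamma)}$. By Theorem 4(iii), no other backup law and no other weighting of these $m$ horizons improves $\Gamma$ by more than a factor $2\gamma^{-m}$.

## 6. Conclusions

We determined, up to constants, how much of the approximation error of an LSTD critic can reach the policies of DPI-Critic. The answer is given by Eq. 4, and it cannot be read from the usual accuracy guarantee of the critic. Longer backups, and even averaging over more rollout horizons, can increase the worst-case loss.

For $H\le2$, we have proved only the upper bounds. Our hard instances mix slowly, and we have not determined how fast mixing attenuates resonance. We have also not treated a critic trained on the non-stationary rollouts themselves.

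## 7. Appendix

### 7.1. Error Propagation (Proof of Lemma 2)

Fix $k$ and write $P=P^{\pi_k}$, $\sigma=\sigma_{\pi_k}$, $W=W_k$ and $\xi=V^{\pi_k}-\widehat V_k$. Define

$$u=V^{\pi_k}-W=\sum_tw_t(\gamma P)^{t-1}\xi,\qquad b=\mathcal T^{\pi_k}W-W=(I-\gamma P)u.$$

With the polynomial $B(z)=z^{-H}(1-\gamma z)w(\gamma z)$, we have

$$\gamma b=P^{H-1}B(P)\xi,\qquad\gamma u=P^{H-1}(I-\gamma P)^{-1}B(P)\xi,$$

and Eq. 6 gives $\|B(P)\xi\|_\sigma\le\Gamma\sqrt{\mathcal E_k(\xi)}$.

For any policy $\pi'$, Assumption 1 bounds the probability measure $\rho P^{\pi'}P^{H-1}$ by $\sum_a\rho P^aP^{H-1}\le|\mathcal A|C\sigma$. Setting $J=\Gamma\sqrt{|\mathcal A|C\mathcal E_k(\xi)}$, the Cauchy–Schwarz inequality yields

$$\gamma\rho P^{\pi'}|b|\le J,\qquad\gamma\rho P^{\pi'}|u|\le\frac J{1-\gamma}.\tag{8}$$

Let $P'=P^{\pi_{k+1}}$, $E=(I-\gamma P')^{-1}$ and $\ell=\mathcal TW-\mathcal T^{\pi_{k+1}}W\ge0$, so that $\Delta_k=2J+\rho\ell$. Then

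$$\begin{aligned}V^{\pi_{k+1}}&\overset{(a)}=W+E(\mathcal TW-W)-E\ell\\&\overset{(b)}=\mathcal TW+\gamma EP'(\mathcal TW-W)-E\ell\\&\overset{(c)}\ge\mathcal T^{\pi^*}W+\gamma EP'b-E\ell.\end{aligned}$$

**(a)** is the identity $V^{\pi_{k+1}}-W=E(\mathcal T^{\pi_{k+1}}W-W)$. **(b)** uses $E=I+\gamma EP'$. **(c)** uses $\mathcal TW\ge\mathcal T^\pi W$ for $\pi=\pi^*$ and for $\pi=\pi_k$.

Subtracting from $V^*=\mathcal T^{\pi^*}V^*$, we obtain

$$V^*-V^{\pi_{k+1}}\le\gamma P^*(V^*-V^{\pi_k})+\big[\gamma P^*u-\gamma EP'b+E\ell\big].$$

By Assumption 2, $\eta(P^*)^s\le C_\eta\rho$ and $\eta(P^*)^sE\le C_\eta\rho/(1-\gamma)$. By Eq. 8, the integral of the bracket w.r.t. $\eta(P^*)^s$ is therefore at most $C_\eta\Delta_k/(1-\gamma)$. Unrolling the recursion proves the first claim.

If $\pi_{k+1}=\pi_k$, then $\mathcal TW-W=b+\ell$. With $E^*=(I-\gamma P^*)^{-1}$, this gives $V^*-W\le E^*(b+\ell)$. Since $b-u=-\gamma Pu$,

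$$V^*-V^{\pi_k}\le\gamma E^*P^*b-\gamma Pu+E^*\ell.$$

Assumption 2 and Eq. 8 give the second claim. $\square$

### 7.2. Proof of Theorem 2

We first build a component on which the critic makes a prescribed oscillating error. We then add at most three states at which this error causes wrong decisions.

**Step 1: the oscillating component.** Let $\alpha(z)=1-\operatorname{Re}\lambda(\gamma z)>0$. By continuity, there is $z_1=e^{i\omega_1}\ne1$ at which the ratio in Eq. 4 is at least $0.9\,\Gamma$. Since $\alpha$ has mean one on the circle, there is $z_2=e^{i\omega_2}$ with $\alpha(z_2)\ge1$. On the torus $\mathbb T=[0,2\pi)^2$, let $S\theta=\theta+(\omega_1,\omega_2)$ modulo $2\pi$, and define

$$\zeta(\theta)=a_1\cos\theta_1+a_2\cos\theta_2,\qquad a_j=\frac{2\epsilon}{3\sqrt{\alpha(z_j)}},\qquad\chi=\zeta-\sum_t\lambda_t\gamma^t\,\zeta\circ S^t.$$

Then $\chi(\theta)=\sum_ja_j\operatorname{Re}[(1-\lambda(\gamma z_j))e^{i\theta_j}]$. Under the uniform distribution on $\mathbb T$,

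$$\langle\zeta,\chi\rangle=\frac12\sum_ja_j^2\alpha(z_j)=\frac{4\epsilon^2}9,\qquad\|\chi\|^2\ge\frac12a_2^2\alpha(z_2)^2\ge\frac{2\epsilon^2}9.$$

Write $\zeta=\zeta_\parallel+\zeta_\perp$, with $\zeta_\parallel$ parallel and $\zeta_\perp$ orthogonal to $\chi$. Then $\|\zeta_\parallel\|^2=\langle\zeta,\chi\rangle^2/\|\chi\|^2\le8\epsilon^2/9$. Being a sum of two sinusoids, $\zeta_\parallel$ is bounded by $2\epsilon$.

Let $\nu$ have density $1+\cos(\theta_1-\vartheta)$ w.r.t. the uniform distribution, for a phase $\vartheta$ chosen below. For $j=1,2$, set

$$U_j=\sum_tw_t\gamma^t\,\nu(\zeta\circ S^{t-j})=\frac{a_1}2\operatorname{Re}\big[e^{i\vartheta}z_1^{-j}w(\gamma z_1)\big].$$

Let $\kappa=\frac{a_1}2|1-\gamma z_1||w(\gamma z_1)|$, so that $0.3\,\Gamma\epsilon\le\kappa\le\Gamma\epsilon/3$. By the choice of $\vartheta$, we can obtain either sign in

$$U_2-\gamma U_1=\pm\kappa.\tag{9}$$

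**Step 2: the MDP.** The state space is $\mathbb T\cup\{x_0,y_0,y_1\}$ for (i), and $\mathbb T\cup\{y_0\}$ for (ii). The parameters $v$ and $g$ are fixed in Steps 4 and 5.

- On $\mathbb T$, every action moves $\theta$ to $S\theta$, with reward $\gamma\zeta_\parallel(S\theta)-\zeta_\parallel(\theta)$.
- At $y_j$, *stay* returns to $y_j$ with reward $(1-\gamma)v$, and *exit* draws the next state from $\nu$ with reward $\gamma\,\nu\zeta_\parallel$. The third action is a copy of *exit*.
- At $x_0$, two actions move to $y_0$ and to $y_1$ with zero reward, and *loop* returns to $x_0$ with reward $g$.

We do not distinguish between identical actions. Under these dynamics, the value on $\mathbb T$ is $-\zeta_\parallel$, exiting is worth $0$, and staying forever is worth $v$.

The space $\mathcal F$ is spanned by the indicators of the discrete states and by $\zeta_\perp$, extended by zero outside $\mathbb T$ (and omitted if it is zero). The distribution $\rho$ gives equal mass to $\mathbb T$ and to each discrete state, and is uniform on $\mathbb T$. The distribution $\eta$ is the point mass at $x_0$ for (i), and at $y_0$ for (ii).

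Finally, with a small probability $s>0$, each transition is replaced by a *reset*, which draws the next state from $\rho$. Every policy then induces a uniformly ergodic chain, with

$$\sigma_\pi=s\sum_{t\ge0}(1-s)^t\rho(P_0^\pi)^t,$$

where $P_0^\pi$ is the kernel without resets.

We now verify the assumptions. Starting from $\eta$ or $\rho$, the law of the state at any time has density at most $2$ on $\mathbb T$. It is therefore at most $8\rho$, which is Assumption 2.

The distribution $\sigma_\pi$ has density at least $1/4$ on $\mathbb T$. It has mass at least $1/4$ on each discrete state that is absorbing for $P_0^\pi$, and at least $s/4$ on the other discrete states. Two steps of $P_0^\pi$ lead from any state to $\mathbb T$ or to an absorbing state. A rollout can thus be at one of the other states at time $H\ge3$ only if one of its last two transitions was a reset, which has probability at most $2s$. This proves Assumption 1 with $C=8$.

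**Step 3: the critic as $s\to0$.** There are finitely many distinct policies. For each of them, $V^\pi$ converges uniformly to its value without resets. The density of $\sigma_\pi$ on $\mathbb T$ converges uniformly to a constant in $[1/4,1]$, because $z_1\neq1$ implies $s\sum_t(1-s)^tz_1^t\to0$. Consider the element of $\mathcal F$ that equals $V^\pi$ on the discrete states and vanishes on $\mathbb T$. Its error tends to at most $\|\zeta_\parallel\|<\epsilon$, so $\epsilon_{\mathcal F}\le\epsilon$ for small $s$.

Eq. 3 says that $A(V^\pi-\bar V)$ vanishes at each discrete state and is $\sigma_\pi$-orthogonal to $\zeta_\perp$. This linear system converges to a block triangular one. The block of the discrete states is the identity minus a non-negative matrix with row sums at most $\beta$. The block of $\zeta_\perp$ is a positive multiple of $\langle\zeta_\perp,A\zeta_\perp\rangle>0$. The limit system is thus invertible, and $\bar V$ converges uniformly to its solution.

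On $\mathbb T$, this solution is $\bar V=\zeta_\perp$, since then $\bar V-V^\pi=\zeta$ and $A\zeta=\chi$ is orthogonal to $\zeta_\perp$. At an absorbing state, the equation reads $(1-\beta)(V^\pi-\bar V)=0$, so the critic is exact.

By Eq. 2, a rollout that enters $\mathbb T$ at time $j\in\{1,2\}$ has limiting bias $U_j$, and one that is absorbed at a discrete state by time $2$ has none. The limiting estimates at a state $y\in\{y_0,y_1\}$ are as follows.

| Current action at $y$ | $\bar Q(y,\text{exit})$ | $\bar Q(y,\text{stay})$ |
|---|---|---|
| exit | $U_1$ | $(1-\gamma)v+U_2$ |
| stay | $U_1$ | $v$ |

Let $v_0=(U_1-U_2)/(1-\gamma)$. The algorithm changes *exit* to *stay* if $v>v_0$, and changes *stay* to *exit* if $v<U_1$. It keeps the current action under the reverse strict inequalities. By Eq. 9,

$$U_1-v_0=\pm\frac\kappa{1-\gamma}.$$

**Step 4: proof of (ii).** Take the minus sign. For any $v\in(U_1,v_0)$, both *exit* and *stay* are fixed points. This interval has length $\kappa/(1-\gamma)$, so it contains a point $v$ with $|v|\ge0.45\,\kappa/(1-\gamma)$. The two fixed points have values $0$ and $v$ at $y_0$. The worse of them has limiting loss at least $0.135\,\Gamma\epsilon/(1-\gamma)$.

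**Step 5: proof of (i).** Take the plus sign, and set

$$v=U_1-\frac\kappa{2(1-\gamma)},\qquad g=\gamma(1-\gamma)v+\frac\kappa{2(1-\gamma)}.$$

Then $v_0<v<U_1$, so the actions at $y_0$ and $y_1$ switch at every iteration. Let $\pi^{(j)}$ be the policy that stays at $y_j$, exits at $y_{1-j}$, and moves from $x_0$ to $y_j$. Its value at $x_0$ is $\gamma v$, and its limiting estimates there are

$$\begin{aligned}\bar Q(x_0,\text{to }y_j)&=\gamma v,\\\bar Q(x_0,\text{loop})&=g+\gamma^2v=\gamma v+\frac\kappa{2(1-\gamma)},\\\bar Q(x_0,\text{to }y_{1-j})&=U_2=\gamma v+\frac{(2-\gamma)\kappa}{2(1-\gamma)}.\end{aligned}$$

The last estimate is the largest. Started from $\pi^{(0)}$, the algorithm therefore alternates between $\pi^{(0)}$ and $\pi^{(1)}$. Looping forever is worth

$$\frac g{1-\gamma}=\gamma v+\frac\kappa{2(1-\gamma)^2},$$

so both policies have limiting loss at least $0.15\,\Gamma\epsilon/(1-\gamma)^2$.

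All comparisons between distinct actions in Steps 4 and 5 are strict, and both constants exceed $1/8$. The conclusions thus hold for all sufficiently small $s>0$. Finally, $|U_1|\le\kappa/(1-\gamma)$ implies $|v|\le2\kappa/(1-\gamma)$ and $|g|\le2.5\,\kappa/(1-\gamma)$, which gives the stated bound on the rewards. $\square$

### 7.3. Proof of Theorem 3

We use two standard inequalities, each of which holds with probability at least $1-2e^{-\Lambda}$.

**(A)** If $Z_1,\dots,Z_n$ are i.i.d. in a Euclidean space, with $\|Z\|\le b$ and $\mathbf E\|Z\|^2\le v$, their average is within $c(\sqrt{v\Lambda/n}+b\Lambda/n)$ of $\mathbf EZ$ (Pinelis, 1994).

**(B)** If $(x_i,Y_i)_{i\le N}$ are i.i.d., with $|Y|\le b$ and $\mathbf EY^2\le v$, then $\frac1N\sum_iY_i\mathbb I\{x_i\in S\}$ is within $c(\sqrt{v(h+\Lambda)/N}+b\Lambda/N)$ of its mean, simultaneously for all $S$ in a class of VC-dimension $h$. This combines Theorems 2.6.4 and 2.14.1 of van der Vaart & Wellner (1996) with the inequality of Bousquet (2002), under the usual measurability conditions.

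We fix an iteration and condition on the past.

**Critic.** Since $|AV|\le q(1-\beta)$, Eq. 3 gives

$$(1-\beta)\|\bar V\|_\sigma^2\le\mathcal E(\bar V)=\langle\bar V,AV\rangle_\sigma\le q(1-\beta)\|\bar V\|_\sigma.$$

Hence $\|\bar V\|_\sigma\le q$ and $\mathcal E(\bar V)\le q^2(1-\beta)$. Let $Y=R+\gamma^\tau\bar V(X_\tau)-\bar V(X_0)$. From $|R|\le q(1-\gamma^\tau)$ and Eq. 5, we obtain

$$|Y|\le3q\sqrt D,\qquad\mathbf EY^2\le6q^2(1-\beta).$$

Choose a basis $\psi=(\psi_1,\dots,\psi_d)^\top$ of $\mathcal F$ such that $\mathcal E(\psi^\top\theta)=\|\theta\|^2$ for all $\theta\in\mathbb R^d$. Then $\|\psi(x)\|^2\le D':=D/(1-\beta)$ for all $x$. The random matrix

$$G=\psi(X_0)\big(\psi(X_0)-\gamma^\tau\psi(X_\tau)\big)^\top$$

satisfies $\theta^\top\mathbf E[G]\theta=\|\theta\|^2$. Its Frobenius norm is at most $2D'$ and, by Eq. 5, has second moment at most $2dD'$. By (A) and the condition on $n$, the empirical mean $\widehat G$ is within $1/2$ of $\mathbf E[G]$. Thus $\|\widehat G\theta\|\ge\|\theta\|/2$ for all $\theta$.

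Eq. 1 therefore has the unique solution $\widehat V=\bar V+\psi^\top\theta$, where $\widehat G\theta=\frac1n\sum_i\psi(X_0^i)Y^i$. The summands have mean zero by Eq. 3, norm at most $3q\sqrt{DD'}$, and second moment at most $6Dq^2$. Using (A) and $n\ge D'\Lambda$, we get $\|\theta\|\le cq\sqrt{D\Lambda/n}$. By Lemma 1, and for a large enough constant in the condition on $n$,

$$\sqrt{\mathcal E(V-\widehat V)}\le\sqrt2(\epsilon_{\mathcal F}+\epsilon_1),\qquad\|\widehat V\|_\sigma\le q+\frac{\|\theta\|}{\sqrt{1-\beta}}\le2q.$$

**Classifier.** We condition on such a critic. By stationarity of $\sigma$, Assumption 1 extends to every horizon $t\ge H$. Hence $|\widehat Q_k(x_i,a)|\le3q\sqrt D$ and $\mathbf E[\widehat Q_k(x_i,a)^2]\le9Cq^2$.

Applying (B) to each action shows that $\frac1N\sum_i\widehat Q_k(x_i,\pi(x_i))$ is within $\epsilon_2/2$ of $\rho(\mathcal T^\pi W_k)$ for all $\pi\in\Pi$. Since $\pi_{k+1}$ maximizes this average,

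$$\mathcal L_k(\pi_{k+1})\le\inf_{\pi\in\Pi}\mathcal L_k(\pi)+\epsilon_2.$$

A union bound over the $K(2+|\mathcal A|)$ events and Lemma 2 complete the proof. $\square$
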